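# Incentivized Traversal of an Unknown MDP Is Nearly No Harder Than Persuasion

Claude

*Autonomous unpublished manuscript*

## Abstract

In incentivized reinforcement learning (RL), every episode is played by a new self-interested agent, whom a principal can influence only through information. The basic task is *traversal*: getting every reachable state-action pair visited. With $S$ states, $A$ actions and horizon $H$, the best known bound on the number of episodes is exponential in $SAH$. We characterize this number for regular reward priors, which include Beta priors and correlated truncated Gaussians. Let $\Delta$ be the probability with which a principal who already knows the MDP can persuade one agent to visit the hardest pair. About $1/\Delta$ episodes are necessary. Our algorithm, COAX, needs $\tilde O(1/\Delta)$ episodes times a polynomial in the size, regularity and reachability parameters, although it knows neither the rewards nor the transitions. For independent priors this gives tight exponents. Deterministic MDPs take $e^{\Theta(H)}\mathrm{poly}(S,A)$ episodes in the worst case. For stochastic MDPs with no rarely reachable states, the exponential factor falls from $e^{\Theta(SH)}$ to $e^{\Theta(H)}$ when the number of actions crosses an explicit constant.

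## 1 Introduction

Reward-free exploration gathers enough data about an MDP to serve any later objective (Jin et al., 2020). It presumes that the learner chooses the policies. Often the policies are chosen by users, and the learner can only advise them. Simchowitz and Slivkins (2024), who formalized this as incentivized RL, give the following examples.

- **Navigation.** An app needs data on little-used roads, but each driver takes the route she expects to be fastest.
- **Multi-stage treatment.** A trial needs data on every regimen, but a patient accepts only the one that looks best for her.

Their algorithm visits all reachable state-action pairs in a number of episodes exponential in $SAH$. We know of no improvement for unknown transitions, and of no matching lower bound. Even in bandits, the characterization of Sellke and Slivkins (2021) assumes independent arms, and they pose correlated priors as an open problem. *Which quantity governs the time that self-interested agents need to traverse an MDP, and which of $S$, $A$ and $H$ must appear in the exponent?*

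Our starting point is an idea from safe RL. Huang, Yang and Liang (2023) show that a learner confined to safe policies still learns about all policies. They measure uncertainty by the value of a virtual reward and reduce it over the allowed policies only. Concavity along mixtures then extends the bound to every policy, while a safety margin absorbs the uncertainty that remains. We treat the agent's incentives as such an episode-wise constraint. Here, however, no baseline with a positive margin is given, and the margin itself depends on what the principal has learned.

**Main contributions.**

- First, we introduce COAX, a framework that turns a persuasion scheme for a *known* MDP into an exploration algorithm for an *unknown* one. If the scheme visits each reachable pair with probability $c$, the cost is nearly linear in $1/c$ (Theorem 1).
- Second, we show that concavity of the prior gives any persuasive scheme a strict margin at polynomial cost. The traversal time is therefore $1/\Delta$ up to a factor that is only polylogarithmic in $1/\Delta$ (Theorem 2). Rewards may be correlated.
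- Finally, we obtain the following rates for independent priors (Theorems 3 and 4). Polynomial factors are omitted. A kernel is *gapped* if every reachable state can be reached with non-negligible probability.

| Transitions | Lower bound | Upper bound, gapped | Upper bound, arbitrary |
|---|---|---|---|
| Deterministic | $e^{\Omega(H)}$ | $e^{O(H)}$ | $e^{O(H)}$ |
| Stochastic, few actions | $e^{\Omega(SH)}$ | $e^{O(SH)}$ | $e^{O(SH+H\log H)}$ |
| Stochastic, enough actions | $e^{\Omega(H)}$ | $e^{O(H)}$ | $(SH)^{O(H)}$ |

## 2 Preliminaries and problem formulation

### 2.1 Episodic Markov decision processes

An MDP has $S$ states, an action set $\mathcal A$ of size $A\ge2$, horizon $H$, a fixed initial state $s_1$ and a transition kernel $P$. We call $(h,s)$ a *node* and $e=(h,s,a)$ a *triple*, and write $M=SAH$. Each triple has a reward distribution on $[0,1]$ with mean $r(e)$. Given the model, all rewards and transitions are drawn independently.

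Policies are deterministic and Markov. We write $V^\pi_h$ and $Q^\pi_h$ for their value functions, and $V^\pi_{P,r}$ for the value at $s_1$. The probability of visiting $e$ is $d^\pi_P(e)$. For a set $G$ of nodes, $d^{\pi,G}_P(e)$ is the probability of visiting $e$ without having left $G$. A node and its triples are *$\rho$-reachable* if some policy visits the node with probability at least $\rho$, and *reachable* if this holds for some $\rho>0$. A kernel is *$\rho$-gapped* if all its reachable nodes are $\rho$-reachable.

### 2.2 Incentivized traversal

We use the model of Simchowitz and Slivkins (2024). The kernel is drawn from an arbitrary prior. The reward distributions are drawn independently of it, and $\nu$ denotes the law of $r\in[0,1]^M$.

In episode $k$ the principal sends a signal $\sigma_k$. A new agent, who knows the priors, the algorithm, $k$ and $\sigma_k$, plays
$$\pi_k\in\arg\max_\pi \mathbb E[V^\pi_{P,r}\mid\sigma_k],$$
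with fixed tie-breaking. The principal observes the trajectory and its rewards. By the revelation principle, it could equally recommend $\pi_k$ itself, which gives a Bayesian incentive-compatible algorithm.

**Definition 1.** An algorithm *$(\rho,\delta)$-traverses* in $K$ episodes if, with probability at least $1-\delta$, the first $K$ episodes visit every $\rho$-reachable triple.

**Assumption 1 (Regularity).** The law $\nu$ is *$m$-regular* for some $m\ge1$: for all Borel $B\subset[0,1]^M$, $v\in\{0,1\}^M$ and $\lambda\in(0,1]$,
$$\nu(\lambda B+(1-\lambda)v)\ge\lambda^m\nu(B).$$

This is a measure contraction property (cf. Ohta, 2007). It holds with $m=M+k$ whenever a density satisfies $f(\lambda r+(1-\lambda)v)\ge\lambda^kf(r)$. That covers densities with $f^{1/k}$ concave on the cube, and independent Beta priors with parameters at least one. It also covers densities with $\log f$ $k$-Lipschitz in the sup norm, such as correlated truncated Gaussians.

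Our benchmark is one round of Bayesian persuasion (Kamenica and Gentzkow, 2011).

**Definition 2.** A *scheme* $\psi$ sees $r$ and recommends policy $\pi$ with probability $\psi(\pi|r)$. With the remaining probability it sends the null signal $\bot$. Let $\psi(\pi)=\mathbb E\,\psi(\pi|r)$, and let $r^\pi$ be the mean of $r$ given that $\pi$ is recommended. The scheme is *obedient* for $P$ if every recommended $\pi$ maximizes $V^{\pi'}_{P,r^\pi}$ over $\pi'$. The *persuasion probability* is
$$\Delta(P)=\min_{e\text{ reachable}}\ \sup_{\psi\text{ obedient}}\ \sum_\pi\psi(\pi)\,d^\pi_P(e).$$

## 3 The COAX framework

There are two challenges. An uninformed principal must imitate an informed one, and any estimation error may make agents deviate. In addition, the useful visits may have exponentially small probability $c$. Estimating the model to accuracy $c$, or exploring at rate $c$, would cost extra powers of $1/c$. COAX (COhort-based Agent-compatible eXploration) avoids this by making every error proportional either to the deviation it causes or to the information being gained.

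### 3.1 Algorithm design

The role of the safe baseline is played by a *guide*.

**Definition 3.** Let $\eta,c,\rho\in(0,1]$ and $\varepsilon=\eta/(24H^2)$. An *$(\eta,c,\rho)$-guide* assigns measurably, to almost every kernel $P$, a scheme $\psi_P$ and a set $G_P\ni(1,s_1)$ of $\rho$-reachable nodes, with the following properties.

- **Margin.** For every recommended $\pi$, the MDP $(P,r^\pi)$ has $Q^\pi_h(s,a)\le V^\pi_h(s)-\eta$ for all $(h,s)\in G_P$ and $a\ne\pi_h(s)$.
- **Coverage.** $\bar d_P(e):=\sum_\pi\psi_P(\pi)d^{\pi,G_P}_P(e)\ge c$ for all $e\in G_P\times\mathcal A$.
- **Small leak.** From every triple of $G_P\times\mathcal A$ with $h<H$, the next node is outside $G_P$ with probability at most $\varepsilon$.

The guide is *closed* if the last probability is always zero.

The principal keeps a *ledger* $D$ of recorded trajectories, with visit counts $N_D(e)$. The rewards of those episodes are stored separately. As in Ménard et al. (2021) and Huang et al. (2023), we use a virtual reward $b_D(e)=\min\{1,n/N_D(e)\}$, with $n$ fixed below. Define the *uncertainty functions*
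$$\mathtt U_D(\pi,P)=\sum_e d^\pi_P(e)b_D(e),\qquad \bar{\mathtt U}_D(P)=\sum_{e\in G_P\times\mathcal A}\bar d_P(e)b_D(e).$$
We say that $D$ *certifies* $P$ if $\bar{\mathtt U}_D(P)\le c\varepsilon$. Uncertainty is nonnegative and linear under mixtures, so coverage gives
$$D\text{ certifies }P\ \Longrightarrow\ b_D(e)\le\varepsilon\quad\text{for all }e\in G_P\times\mathcal A.\tag{1}$$
This is our form of the local-to-global step of Huang et al. Small uncertainty under the one allowed mixture controls every deviation an agent might consider.

Set $\gamma=\eta/(72H)$ for a closed guide, and $\gamma=\eta c/(72H)$ otherwise. Let
$$\tau=\frac{\rho}{768mH},\quad \varepsilon_0=\frac{\tau}{4mH},\quad q=\tau^{m+1},\quad\kappa=q^M,\quad L=\Big\lceil\frac{\log(1/\kappa)}{\log(1+\gamma)}\Big\rceil,$$
$$\zeta=\frac{\delta}{3(L+1)},\qquad \beta=\min\Big\{q,\ \frac{\zeta\varepsilon_0}{3M},\ \frac{c\varepsilon\eta\zeta}{1280H}\Big\}.$$
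For a phase length $T$, put $\iota=\log(2SM^2T/\beta)$, $n=32S\iota/\varepsilon$ and $n_0=\lceil nH/(c\varepsilon)+16S\iota/\varepsilon_0^2\rceil$. Take the least positive integer $T$ with
$$T\ge\max\Big\{\frac{Mn_0}{\tau},\ \frac{64HMn(1+\log T)}{c\varepsilon\zeta}\Big\}.\tag{2}$$

**Algorithm 1 (COAX).** Unless instructed otherwise, send $\bot$ and record nothing.

1. Secretly draw $Z\sim\mathrm{Unif}[0,1]$, and let $W_j=\min\{1,\kappa(1+\gamma)^j\}$. The principal is in *cohort* $0$ if $Z\le W_0$, and in cohort $j$ if $W_{j-1}<Z\le W_j$.
2. **Seeding.** Run stages $\ell=1,\dots,M$ of $T$ episodes each. Let $D$ be the ledger at the start of the stage, and let $J=\{e:N_D(e)\ge n_0\}$. In each episode:
   - If $Z\le q^\ell$, send $D$ and record the episode.
   - If $q^\ell<Z\le q^{\ell-1}$, send $D$ provided every $e\in J$ has empirical mean reward at most $\tau(1-\frac1{4m})$.
3. Erase all records unless $Z\le\kappa$.
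4. **Growth.** Run phases $j=1,\dots,L$ of $T$ episodes each. In each episode, draw $\tilde P$ from the posterior of $P$ given the current ledger $D$.
   - *Exploring (cohort $j$).* Draw $\pi$ with probability $\psi_{\tilde P}(\pi)$ and send $(\tilde P,\pi)$. Record the episode, even if the draw is $\bot$.
   - *Informed (cohorts $i<j$).* If $D$ certifies $\tilde P$, draw $\tilde r$ from the posterior of $r$ given the stored rewards. Then draw $\pi$ with probability $\psi_{\tilde P}(\pi|\tilde r)$ and send $(\tilde P,\pi)$.

The signal in a recorded episode never depends on rewards, so all data collection is reward-free.

### 3.2 Theoretical analysis

**Theorem 1 (Traversal guarantee of COAX).** *Under Assumption 1, let an $(\eta,c,\rho)$-guide be given. With probability at least $1-\delta$, COAX visits every triple of $G_P\times\mathcal A$. It uses at most*
$$\mathrm{poly}(M,m,1/\eta,1/\rho)\cdot\frac{\log^2(2/(c\delta))}{c\,\delta}$$
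*episodes if the guide is closed. In general the same bound holds with $c^3\delta$ in the denominator.*

The proof is in Appendix A, and its main idea is as follows. Seeding informs the principal with the tiny probability $\kappa$, which enters the cost only through $\log(1/\kappa)$. Suppose that during growth an agent's response departs from the recommendation with probability $x$. If the principal is informed, this costs her about $\eta x$. If the principal is exploring, she gains at most $O(H(x+u))$, where $u$ is the uncertainty of the policy *she actually plays*. For $\gamma\ll\eta/H$, this gives $x\le c/4+u$ up to a negligible term. The sum of $u$ over a phase grows only polylogarithmically in $T$. Hence agents usually preserve half of the guide's coverage, and the exploring cohort becomes certified.

## 4 The Optimal-COAX algorithm

### 4.1 Algorithm design

An optimal scheme may leave the agent indifferent, so it need not have a margin. The next lemma creates one by mixing the reward vector with a unit vector on a recommended triple. Let $\mathbf 1_\pi$ be the indicator of the $SH$ triples $(h,s,\pi_h(s))$.

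**Lemma 1 (Margin from concavity).** *Let $\lambda=1-\frac1{2m}$. For every scheme $\psi$ there is a scheme that recommends each $\pi$ with probability $\lambda^m\psi(\pi)/A\ge\psi(\pi)/(2A)$ and has conditional mean $\lambda r^\pi+\mathbf 1_\pi/(2mSH)$.*

Optimal-COAX averages near-optimal obedient schemes over the reachable triples, applies Lemma 1, and runs Algorithm 1 with the resulting guide.

### 4.2 Theoretical analysis

**Theorem 2 (Persuasion determines the traversal time).** *Let $\nu$ satisfy Assumption 1. Let $\mathcal P$ be a Borel class of $\rho$-gapped kernels with $\Delta=\inf_{P\in\mathcal P}\Delta(P)>0$.*

*(i) For every transition prior on $\mathcal P$, Optimal-COAX $(\rho,\delta)$-traverses within*
$$\mathrm{poly}(M,m,1/\rho)\cdot\frac{\log^2(2/(\Delta\delta))}{\Delta\,\delta}\quad\text{episodes}.$$

*(ii) If the transition prior is concentrated on one $P\in\mathcal P$, every algorithm needs at least $(1-\delta)/\Delta(P)$ episodes.*

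Both results are proved in Appendix B. We note three consequences.

- *Exact exponents.* Let $K^*$ be the optimal time under the worst transition prior on $\mathcal P$. For fixed $\delta$,
$$\log K^*=\log(1/\Delta)+O\big(\log(Mm/\rho)+\log\log(3/\Delta)\big).$$
Whenever $1/\Delta$ is superpolynomial in $Mm/\rho$, it determines the exponent up to a factor $1+o(1)$.
- *Small reachability.* The largest valid $\rho$ is at least $\Delta$. So $K^*$ is always at most $\mathrm{poly}(M,m,1/\Delta)$ for fixed $\delta$.
- *Bandits.* Taking $H=1$ characterizes the time needed to sample every arm under any regular prior, correlated or not.

## 5 The Product-COAX algorithm

### 5.1 Independent priors

**Assumption 2.** The coordinates of $r$ are independent. Their laws come from a fixed finite collection $\mathcal C$ of $m_0$-regular laws on $[0,1]$.

Then $\nu$ is $m_0M$-regular. In this section, hidden constants depend only on $\mathcal C$. Let $\theta_0<1$ be the largest mean in $\mathcal C$, and define
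$$\mu_A=\min_{\nu'\in\mathcal C}\mathbb E\max\{X_1,\dots,X_A\},\qquad X_i\overset{\text{iid}}\sim\nu'.$$
The sequence $\mu_A$ increases strictly to one. We call the priors *node-wise* if the actions at each node share a law.

### 5.2 Algorithm design

Product-COAX builds its guide one node at a time. It gives every recommended action the same conditional mean $\theta>\theta_0$, and every other action a conditional mean at most $\theta_0$. The recommendation is then optimal under *every* kernel. In general this requires a lucky reward at all $SH$ nodes at once. When $\mu_A>\theta_0$ no luck is required, because the best of several actions is already good enough. Appendix C gives both local rules.

### 5.3 Theoretical analysis

**Theorem 3 (Upper bounds).** *Under Assumption 2, and up to a factor $\mathrm{poly}(M,1/\rho)\,\delta^{-1}\log^2(2/\delta)$, the number of episodes needed to $(\rho,\delta)$-traverse is at most*

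*(i) $e^{O(H)}$ for every prior on deterministic kernels;*

*(ii) $e^{O(SH)}$ for every prior on $\rho$-gapped kernels, and $e^{O(SH+H\log H)}$ for every transition prior;*

*(iii) $e^{O(H)}$ for every prior on $\rho$-gapped kernels, and $(SH)^{O(H)}$ for every transition prior, if the reward priors are node-wise and $\mu_A>\theta_0$.*

**Theorem 4 (Lower bounds).** *Let $S\ge2$, $\delta\le1/2$, and let $H$ exceed a constant depending on $\mathcal C$. The following hold with node-wise priors and a known kernel.*

*(i) If $\mathcal C$ contains two laws with different means, some deterministic MDP needs $e^{\Omega(H)}$ episodes.*

*(ii) If $\mu_A<\theta_0$, some $(1/S)$-gapped MDP needs $e^{\Omega(SH)}$ episodes for $(1/S,\delta)$-traversal.*

**Remark 1.** Adding actions can make traversal exponentially faster. For $\mathcal C=\{\mathrm{Beta}(1,2),\mathrm{Beta}(2,1)\}$ we have $\theta_0=2/3$ and $\mu_A=1-\int_0^1(1-y^2)^A\,dy$. Thus $\mu_6\approx0.659$ and $\mu_7\approx0.682$. For node-wise priors and a fixed large $H$, the worst-case time is exponential in $S$ with six actions and polynomial in $S$ with seven.

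## 6 Related works

**Incentivized exploration.** The subject originates with Kremer et al. (2014). Mansour et al. (2020) hide rare exploration among exploitation. Sellke and Slivkins (2021) grow the exploration probability geometrically from a rare event, and our cohorts follow their idea. For independent arms of constant variance, they prove an upper bound polynomial in their lower bound, and they find a dichotomy in the number of arms. Our lower bounds use their type of argument, namely comparison with one fixed deviation.

Hu et al. (2022) and Sellke (2023) treat semi-bandits with independent atoms and a known action set. The latter bounds the sample complexity through the value of a zero-sum game. Schiffer and Sellke (2025) treat linear bandits on the ball. Kalvit et al. (2024) study signals obtained by filtering a posterior sample.

The closest work is Simchowitz and Slivkins (2024). Our seeding stage adapts their hidden hallucination, and we also borrow their use of ledgers that leak nothing about rewards. Their bound needs less regularity than Assumption 1, but it is exponential in $SAH$ even for deterministic MDPs.

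**Safe and reward-free RL.** Reward-free RL was formalized by Jin et al. (2020), and the $1/N$ virtual reward is due to Ménard et al. (2021). From Huang et al. (2023) we take the plan of certifying uncertainty on allowed policies, extending it by concavity, and paying for it from a margin. We work with actual mixtures, so we do not use their lemma on truncated values of equivalent Markov policies.

## 7 Conclusion

For regular reward priors, the time needed to traverse an unknown MDP with self-interested agents is governed by a one-round persuasion problem. For independent priors the exponent need not contain $A$, and whether it contains $S$ is decided by an explicit threshold.

Some questions remain. Our algorithm is not shown to be computationally efficient, and its cost is nearly linear in $1/\delta$. Theorem 2 is tight for the worst transition prior on a class, but a particular prior might allow faster traversal. For kernels that are not gapped, our exponents can differ from the lower bounds by logarithmic factors. We also leave open the boundary case $\mu_A=\theta_0$.

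# Supplementary Material

## A Analysis of the COAX framework

### A.1 Supporting lemmas

Condition on the cohort, or on $Z\le q^{\ell-1}$ at the start of seeding stage $\ell$. The policy in each recorded episode is a function of the earlier ledger and fresh randomness. Therefore $(P,D)$ is independent of the reward distributions, and given $(P,D)$ the stored rewards are independent samples from them. We also use the posterior sampling identity (Osband et al., 2013):
$$(\tilde P,D)\text{ has the same law as }(P,D).\tag{3}$$

Let $\hat P$ be the empirical kernel. Let $\mathcal B(D)$ be the set of kernels $P'$ with
$$\Big|\sqrt{P'(s'|e)}-\sqrt{\hat P(s'|e)}\Big|\le2\sqrt{\iota/N_D(e)}$$
for all $s'$ and all visited $e$.

**Lemma 2 (Concentration).** *(a) $P\in\mathcal B(D)$ with probability at least $1-\beta$.*

*(b) For an informed principal, given $(P,D,\tilde P)$, the sample $\tilde r$ has law $\nu$. With conditional probability at least $1-\beta$, $|\tilde r(e)-r(e)|\le2\varepsilon$ for all $e$ with $b_D(e)\le\varepsilon$.*

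*Proof.* (a) Let $\hat p$ be the frequency of a transition of probability $p$ among its first $t$ trials. Bernstein's inequality gives $|\hat p-p|\le\sqrt{2p\iota/t}+\iota/t$, except with probability $2e^{-\iota}$. This implies $\sqrt{\hat p}\le\sqrt p+\sqrt{\iota/t}$. It also implies $\sqrt p-\sqrt{\hat p}\le2\sqrt{\iota/t}$: this is trivial if $p\le4\iota/t$, and otherwise follows on dividing by $\sqrt p$. Take a union bound over $e$, $s'$ and $t\le MT$.

(b) Given $(P,D,\tilde P)$, the vectors $r$ and $\tilde r$ have the same joint law with the stored rewards. If $b_D(e)\le\varepsilon$, then $N_D(e)\ge32S\iota/\varepsilon^2$. By Hoeffding's inequality, both vectors are within $\varepsilon$ of the empirical mean at all such $e$, except with probability $4Me^{-64\iota}\le\beta$. ∎

**Lemma 3 (Relative comparison).** *Let $P,P'\in\mathcal B(D)$.*

*(a) Their rows at $e$ are within total variation $4\sqrt{S\iota/N_D(e)}$. This is at most $\varepsilon$ if $b_D(e)\le\varepsilon$, and at most $\varepsilon_0$ if $N_D(e)\ge n_0$.*

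*(b) For every policy $\pi$ and every $[0,1]$-valued function $f$ of the trajectory,*
$$\mathbb E^\pi_{P'}f\le3\,\mathbb E^\pi_Pf+\min\{\mathtt U_D(\pi,P'),\,3\mathtt U_D(\pi,P)\}.$$
*The same holds for trajectories stopped on leaving a set $G$, with $d^{\pi,G}$ in place of $d^\pi$.*

*(c) $\mathtt U_D(\pi,P')\le6H\,\mathtt U_D(\pi,P)$.*

*Proof.* The square roots of corresponding entries differ by at most $4\sqrt{\iota/N_D(e)}$. Part (a) follows from $|p-p'|=|\sqrt p-\sqrt{p'}|(\sqrt p+\sqrt{p'})$ and Cauchy–Schwarz. Squaring gives
$$P'(s'|e)\le(1+\varepsilon)P(s'|e)+\frac{32\iota}{\varepsilon N_D(e)}.$$
Hence the substochastic kernel $R=\min\{P',(1+\varepsilon)P\}$ loses mass at most $b_D(e)$ at $e$. Its path measure is at most that of $P'$, and at most $(1+\varepsilon)^H\le3$ times that of $P$. Its total lost mass is at most $\sum_ed^\pi_R(e)b_D(e)$, where $d^\pi_R\le\min\{d^\pi_{P'},3d^\pi_P\}$. This proves (b), with or without stopping. For (c), apply (b) to $f=\frac1H\sum_hb_D(e_h)$. ∎

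**Lemma 4 (Seeding).** *In cohort $0$, the final ledger certifies $P$ with probability at least $1-\zeta$.*

*Proof.* **Step 1: beliefs about rewards.** Fix a stage $\ell$, and condition on $Z\le q^{\ell-1}$ and on $(P,D)$. Let $B=\{r:r\le\tau\text{ on }J\}$. Contracting the cube toward $0$ gives $\nu(B)\ge\tau^m$, so $\beta\le q\le\tau\nu(B)$.

Let $\lambda=1-\frac1{2m}$ and $B'=\lambda B+(1-\lambda)\mathbf 1_{J^c}$. Then $\nu(B')\ge\nu(B)/2$. On $B'$ we have $r\le\lambda\tau$ on $J$ and $r\ge\frac1{2m}$ off $J$.

Given the reward distributions, all empirical means on $J$ are accurate to $\varepsilon_0\le\frac{\tau}{4m}$, except with probability $\beta$. When they are accurate, $r\in B'$ implies that the reward test passes, and passing implies $r\in B$. Let $E$ be the event that $D$ is sent. Since $\mathbb P(E)=q+(1-q)\mathbb P(\text{pass})$, we have $\nu(B)/4\le\mathbb P(E)\le2\nu(B)$. Moreover,
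$$\mathbb E[r(e);E]\le q+\beta+\tau\nu(B)\le3\tau\nu(B)\quad(e\in J),\qquad \mathbb E[r(e);E]\ge\frac{\nu(B)}{8m}\quad(e\notin J).$$
So the agent's posterior mean rewards are at most $12\tau$ on $J$ and at least $\frac1{16m}$ off $J$. Given $D$, the pair $(r,E)$ is independent of $P$. Her belief about $P$ is therefore the posterior given $D$, independent of her belief about $r$.

**Step 2: the agent leaves $J$.** Let $y_P(\pi)$ be the probability of visiting a triple outside $J$, and let $y(\pi)=\mathbb E[y_P(\pi)|D]$. By Step 1, the agent values $\pi$ between $y(\pi)/(16m)$ and $12\tau H+Hy(\pi)$. Her response $\pi'$ thus satisfies
$$y(\pi')\ge\frac{\max_\pi y(\pi)}{16mH}-12\tau.$$

By Lemma 2(a) and Markov's inequality, except with probability $\beta+\beta/\varepsilon_0$, we have $P\in\mathcal B(D)$ and the posterior gives $\mathcal B(D)$ mass at least $1-\varepsilon_0$. Lemma 3(a) then gives $|y(\pi)-y_P(\pi)|\le(H+1)\varepsilon_0\le\tau/2$ for all $\pi$.

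Suppose $G_P\times\mathcal A\not\subset J$. Then $\max_\pi y_P(\pi)\ge\rho$, so $\max_\pi y(\pi)\ge3\rho/4$. It follows that $y(\pi')\ge24\tau$ and $y_P(\pi')\ge12\tau$.

**Step 3: progress.** By (2) and the Chernoff bound, the stage then has at least $Mn_0$ visits outside $J$, except with probability $\beta$. So $J$ gains a triple. After $M$ stages, $G_P\times\mathcal A\subset J$, except with probability $3M\beta/\varepsilon_0\le\zeta$. In that case $\bar{\mathtt U}_D(P)\le Hn/n_0\le c\varepsilon$. ∎

### A.2 Proof of Theorem 1

Let $\varphi_i(P)$ be the probability, given $P$ and cohort $i$, that the final ledger fails to certify $P$. Define
$$\mathcal G_j=\{P:\varphi_i(P)\le1/2\text{ for all }i\le j\},$$
and let $\mathcal G_{-1}$ contain all kernels. We prove that
$$\mathbb E\big[\varphi_j(P)\,\mathbf 1\{P\in\mathcal G_{j-1}\}\big]\le\zeta,\qquad 0\le j\le L.\tag{4}$$
Lemma 4 is the case $j=0$.

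Fix $j\ge1$ and an episode $k$ of phase $j$. Condition on a value $\tilde P\in\mathcal G_{j-1}$, and write $G=G_{\tilde P}$ and $\psi=\psi_{\tilde P}$. By (3), this conditioning does not change the relative probabilities of the cohorts. We use the following notation.

- $\pi'$ is the agent's response to $(\tilde P,\pi)$, and $\pi''$ equals $\pi$ on $G$ and $\pi'$ elsewhere.
- $g=V^{\pi''}_{P,r}-V^{\pi'}_{P,r}$ when $(\tilde P,\pi)$ is sent, and $g=0$ when $\bot$ is sent.
- $\mathrm{dis}_{P'}(\pi)$ is the probability, under $P'$ and $\pi$, of reaching a node where $\pi'\ne\pi$ before leaving $G$. This probability is the same under $\pi'$.
- $x=\sum_\pi\psi(\pi)\,\mathrm{dis}_{\tilde P}(\pi)$.
- $F$ is the event that $P$ or $\tilde P$ lies outside $\mathcal B(D)$. In every cohort its unconditional probability is at most $2\beta$.

**Step 1: deviating hurts when the principal is informed.** Condition also on $(P,D)$. Suppose that $F$ fails and that $D$ certifies $\tilde P$. By (1), $b_D\le\varepsilon$ on $G\times\mathcal A$.

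By Lemma 2(b), $\pi$ is recommended with probability $\psi(\pi)$, and $\mathbb E[\tilde r|\pi]=r^\pi$. Let $\bar r=\mathbb E[r|\pi]$. By the same lemma and Markov's inequality, $|\bar r-r^\pi|\le3\varepsilon$ on $G\times\mathcal A$, except for recommendations of total probability at most $\beta/\varepsilon$.

Take a non-exceptional $\pi$. Starting from any triple of $G\times\mathcal A$, couple $\pi''$ under $P$ with $\pi$ under $\tilde P$. By Lemma 3(a) and the leak condition, at each step the trajectories separate or leave $G$ with probability at most $2\varepsilon$. The action values of $\pi''$ in $(P,\bar r)$ and of $\pi$ in $(\tilde P,r^\pi)$ therefore differ by at most $3\varepsilon H+2\varepsilon H^2\le5\varepsilon H^2$. So $\pi''$ has margin at least $\eta-10\varepsilon H^2\ge\eta/2$ on $G$ in $(P,\bar r)$.

The performance difference identity (Kakade and Langford, 2002) now gives
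$$V^{\pi''}_{P,\bar r}-V^{\pi'}_{P,\bar r}=\mathbb E^{\pi'}_P\sum_h\big[V^{\pi''}_h(s_h)-Q^{\pi''}_h(s_h,a_h)\big]\ge\frac\eta2\,\mathrm{dis}_P(\pi).$$
The stopped form of Lemma 3(b) gives
$$x\le3\sum_\pi\psi(\pi)\,\mathrm{dis}_P(\pi)+\bar{\mathtt U}_D(\tilde P),$$
and $\bar{\mathtt U}_D(\tilde P)\le c\varepsilon\le c/24$. Since always $g\ge-H$, the conditional mean of $g$ is at least $\frac\eta6(x-c/24)_+-2H\beta/\varepsilon$.

By (3) and $\tilde P\in\mathcal G_{j-1}$, the ledger certifies $\tilde P$ with probability at least $1/2$ given $\tilde P$. When it does not, $g=0$. Averaging over $(P,D)$,
$$\mathbb E[g\mid\tilde P,\text{informed}]\ge\frac\eta{12}\Big(x-\frac c{24}\Big)-\xi,\tag{5}$$
where $\xi=2H\beta/\varepsilon+2H\,\mathbb P(F\mid\tilde P,\text{informed})$. Note that $\mathbb E\xi\le6H\beta/\varepsilon$.

**Step 2: deviating helps little when the principal is exploring.** Define
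$$u=\mathbb E\big[\mathtt U_D(\pi_k,P)+\mathbf 1_F\mid\tilde P,\text{exploring}\big].$$
The policies $\pi'$ and $\pi''$ act identically until they reach a node of $G$ where $\pi\ne\pi'$. If the guide is closed, this event has probability $\mathrm{dis}_{\tilde P}(\pi)$ under $\tilde P$. When $F$ fails, Lemma 3(b) bounds its probability under $P$ by $3\,\mathrm{dis}_{\tilde P}(\pi)+\mathtt U_D(\pi',P)$. Hence, for a closed guide,
$$\mathbb E[g\mid\tilde P,\text{exploring}]\ge-H(3x+u).\tag{6}$$
For any guide, the left side is at least $-H$.

**Step 3: a bound on the deviation.** The agent best-responds and $\tilde P$ is part of her signal, so $\mathbb E[g|\tilde P]\le0$ almost surely. Exploring is at most $\gamma$ times as likely as being informed. For a closed guide, (5) and (6) give
$$\frac\eta{12}\Big(x-\frac c{24}\Big)\le\xi+\frac\eta{72}(3x+u).$$
For a general guide, the right side is instead $\xi+\eta c/72$. In both cases,
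$$x\le c/4+u+24\xi/\eta.\tag{7}$$

**Step 4: the exploring cohort becomes certified.** Suppose $x\le c/2$. For every $e\in G\times\mathcal A$,
$$\sum_\pi\psi(\pi)d^{\pi'}_{\tilde P}(e)\ge\bar d_{\tilde P}(e)-x\ge\bar d_{\tilde P}(e)/2.$$
When $F$ fails, Lemma 3(c) then gives
$$\bar{\mathtt U}_D(\tilde P)\le12H\,\mathbb E[\mathtt U_D(\pi_k,P)\mid P,D,\tilde P].$$
So, given $\tilde P$, the exploring ledger fails to certify $\tilde P$ with probability at most $12Hu/(c\varepsilon)$. If instead $x>c/2$, then (7) gives $1\le\frac4c(u+24\xi/\eta)$.

We add these two bounds, average over $\tilde P$, and use (3). In cohort $j$, at episode $k$,
$$\mathbb P\big(P\in\mathcal G_{j-1},\ D\text{ does not certify }P\big)\le\frac{16H}{c\varepsilon}\Big(\mathbb E\,\mathtt U_D(\pi_k,P)+\frac{40\beta}\eta\Big).\tag{8}$$

The left side can only decrease as the ledger grows, so it is at least the left side of (4). The successive visits to one triple collect virtual reward at most $1+n(1+\log T)$. Summing over the phase,
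$$\sum_k\mathbb E\,\mathtt U_D(\pi_k,P)\le2Mn(1+\log T).$$
Averaging (8) over $k$, and using (2) and the choice of $\beta$, proves (4).

**Step 5: conclusion.** By (4) and Markov's inequality, $\mathbb P(P\in\mathcal G_{j-1}\setminus\mathcal G_j)\le2\zeta$. In every cohort, the final ledger therefore fails to certify $P$ with probability at most $2(L+1)\zeta+\zeta\le\delta$. By (1), certification implies that all of $G_P\times\mathcal A$ was visited.

The algorithm uses $(M+L)T$ episodes, where
$$L=O\big(mM\gamma^{-1}\log(1/\tau)\big),\qquad T\le\mathrm{poly}(M,m,1/\eta,1/\rho)\,\frac{L\log^2(2/(c\delta))}{c\delta}.$$
Substituting the two values of $\gamma$ gives the two bounds. ∎

## B Analysis of Optimal-COAX

### B.1 Proof of Lemma 1

For a triple $e$, let $\Phi_e(r)=\lambda r+(1-\lambda)\mathbf 1_e$. Assumption 1 gives $\lambda^m(\Phi_e)_\#\nu\le\nu$ for the pushforward measure. Let $\nu_\pi(dr)=\psi(\pi|r)\nu(dr)$, and define
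$$\nu'_\pi=\frac{\lambda^m}M\sum_{e:\ \mathbf 1_\pi(e)=1}(\Phi_e)_\#\nu_\pi.$$
Since $\sum_\pi\nu_\pi\le\nu$,
$$\sum_\pi\nu'_\pi\le\frac{\lambda^m}M\sum_e(\Phi_e)_\#\nu\le\nu.$$
So $\psi'(\pi|r)=d\nu'_\pi/d\nu$ is a scheme. The sum defining $\nu'_\pi$ has $SH$ terms. Its mass is thus $\lambda^m\psi(\pi)/A$, and its normalized mean is $\lambda r^\pi+(1-\lambda)\mathbf 1_\pi/(SH)$. Finally, $\lambda^m\ge1/2$ by Bernoulli's inequality. ∎

### B.2 Proof of Theorem 2

**Step 1: a closed guide.** Fix $P\in\mathcal P$, and let $G_P$ be its set of reachable nodes. For each reachable triple, take an obedient scheme that visits it with probability at least $\Delta/2$. The average of these schemes is obedient and has coverage at least $\Delta/(2M)$.

A recommended $\pi$ is optimal in $(P,r^\pi)$, so it takes an optimal action at every node it visits with positive probability. Change it at the other nodes so that it is optimal from every node. This preserves its visit probabilities. Recommendations that become equal can be merged, because the rewards for which a policy is optimal from every node form a convex set.

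Now apply Lemma 1. Under the reward $\mathbf 1_\pi$, we have $V^\pi_h(s)-Q^\pi_h(s,a)=1$ whenever $a\ne\pi_h(s)$. By linearity in the reward, we obtain a closed guide with
$$\eta=\frac1{2mSH},\qquad c=\frac{\Delta}{4AM}.$$

This guide can be chosen measurably. Schemes form a compact metrizable set in the weak topology of $L^2(\nu)$. Split $\mathcal P$ into finitely many Borel classes according to the set of reachable nodes. On each class, the margin condition (multiplied by $\psi(\pi)$) and the coverage condition are closed in $(P,\psi)$. The Kuratowski–Ryll-Nardzewski theorem then gives a Borel selection. Theorem 1 proves (i).

**Step 2: the lower bound.** Let $P$ be known, and consider any algorithm. Agent $k$ best-responds, so the conditional law of $\pi_k$ given $r$ is an obedient scheme. Each episode therefore visits the minimizing triple in Definition 2 with probability at most $\Delta(P)$. A union bound gives $1-\delta\le K\Delta(P)$. ∎

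## C Analysis for independent priors

### C.1 Proof of Theorem 3

An $m_0$-regular law gives mass at least $t^{m_0}$ to each of $[0,t]$ and $[1-t,1]$. It has no atoms, since the contractions of one atom would produce uncountably many.

**Step 1: deterministic kernels.** Fix a path through the target triple. Recommend a policy that follows it if all $H$ of its mean rewards are at least $\theta_0$. At each step the path's triple then has conditional mean at least $\theta_0$, and every other triple has conditional mean at most $\theta_0$. The scheme is obedient, so $\Delta\ge(1-\theta_0)^{m_0H}$. Theorem 2 with $\rho=1$ proves (i).

**Step 2: local rules.** Given a desired action $a^\circ$ at a node, a rule looks only at that node's mean rewards and either outputs an action or aborts.

*Rule I.* Let $\theta=(1+\theta_0)/2$. Output $a^\circ$ if its mean reward is at least $\theta$. Otherwise output it with probability $w$, and abort with probability $1-w$. Given output, the conditional mean of $a^\circ$ is at least $\theta$ at $w=0$ and at most $\theta_0$ at $w=1$. Choose $w$ to make it equal to $\theta$. The rule outputs $a^\circ$ with probability at least $p=(1-\theta)^{m_0}$.

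*Rule II (for part (iii)).* Let $A_0\le A$ be the least integer with $\mu_{A_0}>\theta_0$, and let $\theta=\mu_{A_0}$. Fix $A_0$ actions including $a^\circ$. With probability $w$ output the best of them, and otherwise output a uniformly random one. By symmetry, each is output with probability $1/A_0$, and $w$ can be chosen so that the output action has conditional mean $\theta$. This rule never aborts.

Under either rule, every other action has conditional mean at most $\theta_0$. Indeed, its reward is either unconditioned or conditioned to lie below an independent variable, which cannot raise its mean.

**Step 3: the scheme.** Suppose every node of a set $G$ can be reached without leaving $G$ with probability at least $\rho'$. Draw $e\in G\times\mathcal A$ uniformly, and let $\pi^\circ$ maximize $d^{\pi,G}_P(e)$. Run the rule independently at all $SH$ nodes, with the actions of $\pi^\circ$ as the desired actions. Recommend the resulting policy unless some node aborts.

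By independence, $V^\pi_h=\theta(H-h+1)$ in $(P,r^\pi)$. The margin is therefore the constant $\eta=\theta-\theta_0$.

Under Rule I the coverage is at least $p^{SH}\rho'/M$. Under Rule II, the recommendation agrees with $\pi^\circ$ along any fixed path with probability at least $A_0^{-H}$. Summing over paths gives coverage at least $A_0^{-H}\rho'/M$.

**Step 4: the set $G$.** For a gapped kernel, take all reachable nodes. The guide is closed and $\rho'=\rho$.

For an arbitrary kernel, let $\rho_h=\frac\rho{4S}(\varepsilon/S)^{h-1}$. Build $G$ layer by layer from $(1,s_1)$. Include $(h,s)$ if some policy reaches it through the earlier layers of $G$ with probability at least $\rho_h$. Any transition out of a triple of $G\times\mathcal A$ with probability at least $\varepsilon/S$ lands in $G$. The leak is therefore at most $\varepsilon$.

Every policy leaves $G$ with probability at most $S\sum_h\rho_h\le\rho/2$. Hence $G$ contains every $\rho$-reachable node, and we may take $\rho'=\rho_H$.

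Applying Theorem 1, with $\rho'$ as the reachability parameter, to these four guides proves (ii) and (iii). ∎

### C.2 Proof of Theorem 4

**Step 1: the instances.** For (i), use two states, *left* and *right*, starting from left. Action $1$ at left stays there, and every other move leads to right. Left has the law with the smaller mean and right the law with the larger one. Let $g_0$ be the difference of the means, and let $S'=1$. The target is $(H,\text{left},1)$. Put
$$Y_{h,1}=r(h,\text{left},1)-r(h,\text{right},1).$$

For (ii), use $S'=\lfloor S/2\rfloor$ left states and $S'$ right states. At step $1$, action $1$ leads to a uniform left state and the other actions lead to a uniform right state. Later moves are uniform within the current side. Left nodes have a law attaining $\mu_A$, and right nodes have a law with mean $\theta_0$. Let $g_0=\theta_0-\mu_A$. The target is any left triple at step $2$. Put
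$$Y_{h,i}=\max_a r(h,\text{left}_i,a)-r(h,\text{right}_i,1).$$
Only finitely many $A$ have $\mu_A<\theta_0$, so in both cases $g_0$ is bounded below in terms of $\mathcal C$.

**Step 2: a fixed deviation.** Let $\pi^0$ play action $2$ at step $1$ and action $1$ afterwards. Every policy $\pi$ that can visit the target satisfies
$$V^\pi_{P,r}-V^{\pi^0}_{P,r}\le X:=1+\frac1{S'}\sum_{h=2}^H\sum_{i=1}^{S'}Y_{h,i}\le H.$$
The $Y_{h,i}$ are independent, lie in $[-1,1]$ and have mean $-g_0$. Let $t=(H-1)g_0/4$, and take $H$ large enough that $t\ge1$. Hoeffding's inequality gives
$$\mathbb P(X>-t)\le\omega:=\exp\big(-(H-1)S'g_0^2/8\big).$$

**Step 3: obedience.** Take any obedient scheme, and let $E$ be the event that it recommends a policy able to visit the target. Obedience against $\pi^0$ gives
$$0\le\mathbb E[X;E]\le-t\,\mathbb P(E)+(H+t)\,\omega.$$
Thus $\Delta(P)\le(1+H/t)\omega\le9\omega/g_0$. Theorem 2(ii) now gives $K\ge e^{\Omega(S'H)}$ for large $H$, which proves both claims. ∎
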